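\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
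\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\kb}{\bar{k}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{\bf Sharp Non-Asymptotic Analysis of Classical Spectrum Estimators
for Every Rate of $L$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bartlett and Welch methods are standard tools for estimating a power
spectral density. For $L$-mixing data, the best available bound on their $L_q$
deviation decays like $k^{-1/2}$ in the number of data segments. That bound
carries a factor $q^{3/2}$, uses $4q$ moments, and needs summable mixing
coefficients. In this paper, we find the worst-case deviation, up to constant
factors, for every decay profile of the mixing coefficients, summable or not.
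The upper and lower bounds match simultaneously in the profile, the moment
order, the segment length, the overlap, and the number of segments. For
$L$-mixing data, the factor $q^{3/2}/\sqrt{k}$ improves to the optimal
$\sqrt{q/k}+q/k$, and $2q$ moments suffice when $q\ge2$. The worst-case rate is
$k^{-1/2}$ exactly when the profile $g$ satisfies
$\sum_\tau g(\tau)/\sqrt{\tau+1}<\infty$. We also give confidence bounds that
hold at all iterations at once.
\end{abstract}

\section{INTRODUCTION}

The power spectral density describes how the variance of a time series is spread
over frequency, and estimating it is a routine task in signal processing and
control \cite{stoica}. The Bartlett and Welch methods cut the record into $k$
segments of length $M$ and average the windowed periodograms of the segments.
This work asks how far such an estimate can be from its mean when the record is
finite and only a mixing rate is known.

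Large-sample theory for classical estimators can be found in
\cite{brillinger,liuwu}. Finite-sample results are more recent.
Lamperski \cite{lamperski} analyzed the Bartlett, Welch and Blackman--Tukey
methods for Gaussian data and for linearly filtered sub-Gaussian noise. Under
functional dependence conditions, there are bounds for smoothed periodograms
\cite{fiecas}, for lag-window estimators \cite{zhangwu}, and, with geometric
decay, for non-overlapping segment averages \cite{zhangzhang}. Moulines, Naumov
and Samsonov \cite{mns} treated overlapped batch means, a Welch estimator at
frequency zero, for uniformly ergodic Markov chains. Their $L_q$ bound grows
like $q^2$.

The closest work is that of Zheng and Lamperski, who studied data that are
$L$-mixing in the sense of Gerencs\'er \cite{gerencser}. Theorem~1 of
\cite{zl24} bounds the $L_q$ deviation by $b_q\log_2(\log_2k)/\sqrt{k}$. The
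sequel \cite{zl25} removes the iterated logarithm and allows unknown means; see
also \cite[Ch.~5]{thesis}. These results give the right power of $k$ for
summable mixing coefficients. They do not identify the right dependence on $q$,
which governs the confidence level, or on the mixing coefficients. They give no
bound when the coefficients are not summable.

Our contribution is a single formula, \eqref{eq:B} below, that gives the
worst-case deviation in all of these parameters. It is an upper bound for every
window and frequency, with an absolute constant. It is also a lower bound, at
frequency zero, for the usual nonnegative windows and any overlap.

Section~\ref{sec:setup} describes the setting and the earlier bounds, and
Section~\ref{sec:main} states the results. Section~\ref{sec:mixing} develops the
moment inequalities used in the proofs, which are in Section~\ref{sec:proofs}.
Section~\ref{sec:example} revisits the Markov chain example of \cite{zl24}, and
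Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $\bbN=\{0,1,\ldots\}$, $a\lor b=\max\{a,b\}$, $j$ for the imaginary
unit, and $x^\star$ for the conjugate transpose. Bold symbols are random. They
take values in finite-dimensional inner product spaces, and $\|\cdot\|$ means
the Euclidean norm for vectors and the Frobenius norm for matrices. Set
$\|\bx\|_{L_r}=(\E\|\bx\|^r)^{1/r}$, with the essential supremum for
$r=\infty$. For a $\sigma$-algebra $\cG$ and $1\le p\le r<\infty$, we use the
mixed norm
\[
\|\bx\|_{p,r|\cG}=\big\|\,\E[\|\bx\|^p\mid\cG]^{1/p}\big\|_{L_r}.
\]
By Jensen's inequality, $\|\bx\|_{L_p}\le\|\bx\|_{p,r|\cG}\le\|\bx\|_{L_r}$.

\subsection{$L$-mixing processes}

Let $(\cF_t)_{t\in\bbN}$ be increasing and $(\cF_t^+)_{t\in\bbN}$ be decreasing
$\sigma$-algebras, with $\cF_t$ independent of $\cF_t^+$ for each $t$. For
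$t<0$, let $\cF_t$ be trivial. Throughout, the data $\by[t]\in\mathbb{R}^n$ are
$\cF_t$-measurable and, unless stated otherwise, have mean zero. Stationarity is
not required. Define
\[
\gamma_r(\tau,\by)=\sup_{t\ge\tau}
\big\|\by[t]-\E[\by[t]\mid\cF^+_{t-\tau}]\big\|_{L_r},\quad
M_r(\by)=\sup_t\|\by[t]\|_{L_r},\quad
\Gamma_{d,r}(\by)=\sum_{\tau\ge0}\gamma_r(\tau,\by).
\]
The process is \emph{$L$-mixing} if $M_r(\by)$ and $\Gamma_{d,r}(\by)$ are
finite for all $1\le r<\infty$. Our upper bound needs only the smaller
coefficients
\[
\kappa_r(\tau,\by)=\sup_{t\ge\tau}
\big\|\by[t]-\E[\by[t]\mid\cF^+_{t-\tau}]\big\|_{2,r|\cF_{t-\tau}}
\le\gamma_r(\tau,\by),\qquad r\ge2 .
\]
Conditioning on the past is also used in the conditional $L$-mixing of
\cite{chau}. Note that $\kappa_r(0,\by)=\gamma_r(0,\by)=M_r(\by)$. We will use
the elementary bound
\begin{equation}\label{eq:best}
\|\bx-\E[\bx\mid\cG]\|_{L_r}\le2\|\bx-\bz\|_{L_r}
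\quad\text{for every $\cG$-measurable $\bz$.}
\end{equation}

A \emph{profile} is any nonincreasing function $g:\bbN\to[0,\infty)$. For
$T>0$, set
\[
\Lambda_g(T)=\int_0^T\frac{g(\floor t)}{2\sqrt t}\,dt
=\sqrt T\int_0^1g(\floor{Tu^2})\,du .
\]
We abbreviate $\Lambda_g$ to $\Lambda$. The two expressions show that
\begin{equation}\label{eq:mono}
\Lambda(T)\text{ is nondecreasing},\qquad
\frac{\Lambda(T)}{\sqrt T}\text{ is nonincreasing},\qquad
g(\floor T)\le\frac{\Lambda(T)}{\sqrt T}\le g(0),
\end{equation}
with equality in the last bound when $T\le1$.

\subsection{Problem and Algorithm}

Fix a segment length $M\ge1$, a shift $K\ge1$, and a nonzero window
$v\in\mathbb{R}^M$. At frequency $s$, put $w_t(s)=e^{-j2\pi ts}v_t/\|v\|$ and
\[
\hat\by_i(s)=\sum_{t=0}^{M-1}w_t(s)\by[iK+t],\qquad
\hat\bPhi_k(s)=\frac1k\sum_{i=0}^{k-1}\hat\by_i(s)\hat\by_i(s)^\star .
\]
This is the Welch estimator. The Bartlett estimator has $K=M$ and constant $v$.
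The iterative algorithm of \cite{zl24}, with step sizes $1/(i+1)$, produces the
same matrices. We study the deviation
\[
\bDelta_k(s)=\hat\bPhi_k(s)-\E[\hat\bPhi_k(s)] .
\]
The number of samples used and the effective number of segments are
\[
N=M+(k-1)\min\{K,M\},\qquad \kb=N/M .
\]
Thus $\kb\ge k/\ceil{M/K}$, and $\kb=k$ for the Bartlett estimator.

\subsection{Comparison with Bounds from \cite{zl24,zl25}}

For zero-mean $L$-mixing data, Corollary~1 of \cite{zl25} bounds
$\|\bDelta_k(s)\|_{L_q}$ by a quantity that equals, up to absolute constants,
\begin{equation}\label{eq:prior}
\sqrt{\frac{\ceil{M/K}}{k}}
\Big(q^{3/2}M_{4q}(\by)\Gamma_{d,4q}(\by)
+q^{5/4}M_{4q}(\by)^{3/4}\Gamma_{d,4q}(\by)^{5/4}\Big).
\end{equation}
The bound of \cite{zl24} has the same powers of $q$, $M_{4q}$ and
$\Gamma_{d,4q}$. Both proofs apply Gerencs\'er's moment inequality inside a
segment, which costs a factor $q$ after squaring, and again across segments,
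which costs $\sqrt q$. We avoid the first loss by controlling the
\emph{conditional} moments of a segment at all lower orders. The low orders then
determine the leading term.

\section{Main Results of Convergence Analysis}\label{sec:main}

Given a profile $g$ and $q\ge2$, define
\begin{equation}\label{eq:B}
B_q=\begin{cases}
\sqrt{q/\kb}\;\Lambda(M)\,\Lambda(N/q),& q\le\kb,\\[3pt]
(q/\kb)\,\Lambda(N/q)^2,& q\ge\kb .
\end{cases}
\end{equation}
By \eqref{eq:mono}, we can also write
\[
B_q=\lambda_q\,(\Lambda(M)\lor\lambda_q),\qquad
\lambda_q=\sqrt{q/\kb}\;\Lambda(N/q),
\]
and $B_q\le B_{2q}\le2B_q$. The first theorem is the upper bound. It places no
decay condition on $g$.

\begin{theorem}\label{thm:upper}
Let $q\ge2$, and let $g$ be a profile with $\kappa_{2q}(\tau,\by)\le g(\tau)$
for all $\tau\in\bbN$. Then for all $k,M,K\ge1$, all windows, and all $s$,
\[
\|\bDelta_k(s)\|_{L_q}\le
\Big\|\max_{1\le i\le k}\frac ik\|\bDelta_i(s)\|\Big\|_{L_q}\le C B_q,
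\qquad C=5\cdot10^4 .
\]
\end{theorem}

The second theorem shows that this order is attained, even by bounded stationary
data.

\begin{theorem}\label{thm:lower}
For each $\omega\in(0,1]$ there is $c_\omega>0$ with the following property. Let
$g$ be a profile, $q\ge2$, $k\ge1$, and $1\le K\le M$. Suppose that the window
is nonnegative and $\sum_tv_t\ge\omega\sqrt M\|v\|$. Then there is a scalar,
stationary, zero-mean $L$-mixing process with
$\gamma_\infty(\tau,\by)\le g(\tau)$ for all $\tau$, and
\[
\|\bDelta_k(0)\|_{L_q}\ge c_\omega B_q .
\]
\end{theorem}

The Bartlett window has $\omega=1$. The Hann window $v_t=\sin^2(\pi t/M)$ has
$\omega=\sqrt{2/3}$ for $M\ge3$. In the setting of Theorem~\ref{thm:lower}, the
two theorems give, for every $r\in[2q,\infty]$,
\begin{equation}\label{eq:exact}
c_\omega B_q\le
\sup_{\by:\ \gamma_r(\cdot,\by)\le g}\ \sup_s\|\bDelta_k(s)\|_{L_q}\le CB_q .
\end{equation}
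For $1\le q<2$ and $r\ge4$, the same supremum has order $B_2$. This follows from
monotonicity of the $L_q$ norms, the bound $B_4\le2B_2$, and H\"older's
inequality $\|\cdot\|_{L_2}^3\le\|\cdot\|_{L_1}\|\cdot\|_{L_4}^2$.

Next we express the upper bound through the statistics used in \cite{zl24,zl25}.

\begin{corollary}\label{cor:Lmixing}
If $\by$ is $L$-mixing, then for all $q\ge2$ and $k\ge1$,
\[
\|\bDelta_k(s)\|_{L_q}\le4C\,M_{2q}(\by)\Gamma_{d,2q}(\by)
\Big(\sqrt{q/\kb}\lor(q/\kb)\Big).
\]
\end{corollary}

\begin{remark}
Up to an absolute constant, this is smaller than \eqref{eq:prior} by a factor of
at least $\min\{q,\sqrt{q\kb}\}$. It also halves the moment order and removes
the term with $\Gamma_{d,4q}^{5/4}$. Its order is attained: apply
Theorem~\ref{thm:lower} with $g(\tau)=a\mathbf 1\{\tau<D\}$ for an integer
$1\le D\le\min\{M,N/q\}$. Then $\Lambda(M)=\Lambda(N/q)=a\sqrt D$, while
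$M_{2q}\Gamma_{d,2q}\le a^2D$. We have not optimized $C$, so the explicit bound
of \cite{zl25} can be numerically smaller for small $q$.
\end{remark}

Since $\Lambda(\infty)$ is within a factor of two of
$\sum_\tau g(\tau)/\sqrt{\tau+1}$, the two theorems immediately identify the
weakest decay that guarantees the rate $k^{-1/2}$.

\begin{corollary}\label{cor:threshold}
Fix $q\ge2$ and a profile $g$, and consider the processes with
$\gamma_{2q}(\cdot,\by)\le g$. If $\sum_\tau g(\tau)/\sqrt{\tau+1}<\infty$, then
$\sqrt{\kb}\,\|\bDelta_k(s)\|_{L_q}$ is bounded uniformly in $\by,k,M,K,v,s$. If
the series diverges, then
$\sqrt k\,\sup_{\by}\|\bDelta_k(0)\|_{L_q}\to\infty$ for every fixed $K\le M$
and every nonnegative window.
\end{corollary}

For example, let $g(\tau)=(1+\tau)^{-a}$ and $2\le q\le\kb$. Up to constants
depending on $a$, the value of $B_q$ is
\[
\sqrt{q/\kb}\quad(a>\tfrac12),\qquad
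\sqrt{q/\kb}\,\ln(eM)\ln(eN/q)\quad(a=\tfrac12),\qquad
M^{1-2a}(q/\kb)^{a}\quad(0\le a<\tfrac12).
\]
With this profile, the results of \cite{zl24,zl25} apply only when $a>1$.

As in \cite{zl24}, polynomial growth in $q$ leads to high-probability bounds.
The maximum in Theorem~\ref{thm:upper} makes them valid along the entire run of
the algorithm.

\begin{theorem}\label{thm:prob}
Let $b>0$ and $\alpha\ge0$. Suppose that for each $q\ge2$ there is a profile
$g_q\ge\kappa_{2q}(\cdot,\by)$ with $\Lambda_{g_q}(\infty)^2\le bq^\alpha$. For
$\nu\in(0,1)$, set
\[
\epsilon_k(q)=eCbq^\alpha\Big(\sqrt{q/\kb}\lor(q/\kb)\Big),\qquad
q_k=2+\ln\nu^{-1}+2\ln\log_2(4k).
\]
Then for every $s$,
\[
\sup_{k\ge1}\bbP\big(\|\bDelta_k(s)\|>\epsilon_k(2\lor\ln\nu^{-1})\big)\le\nu,
\qquad
\bbP\big(\exists k\ge1:\|\bDelta_k(s)\|>2\epsilon_k(q_k)\big)\le\nu .
\]
\end{theorem}

\begin{remark}
The quantity $B_q$ also describes the worst-case tails. Theorem~\ref{thm:upper}
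gives $\bbP(\|\bDelta_k\|>eCB_q)\le e^{-q}$. The process of
Theorem~\ref{thm:lower} satisfies $\|\bDelta_k(0)\|_{L_{2q}}\le2CB_q$, so the
Paley--Zygmund inequality gives
$\bbP(|\bDelta_k(0)|\ge c_\omega B_q/2)\ge(c_\omega/(4C))^{2q}$.
\end{remark}

Finally, the upper bound extends to the batch algorithm of \cite{zl25}, in which
the mean is estimated.

\begin{proposition}\label{prop:mean}
Let $K\le M$, let $\by$ be as in Theorem~\ref{thm:upper}, and suppose that
$\by[t]+\mu$ is observed for an unknown vector $\mu$. Let $\hat\bmu$ be the
average of the $k$ segment means, and let $\hat\bPhi^{\rm c}_k(s)$ be the
estimator computed after subtracting $\hat\bmu$ from the observations. Then
$\|\hat\bPhi^{\rm c}_k(s)-\E[\hat\bPhi_k(s)]\|_{L_q}\le2CB_q$.
\end{proposition}

\section{$L$-mixing Properties}\label{sec:mixing}

This section collects the tools for Theorem~\ref{thm:upper}. From here on, we
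suppress $s$.

\subsection{Variations on Classical Moment Inequalities}

In the first two lemmas, $\bd_1,\ldots,\bd_m$ are martingale differences with
respect to $\cG_0\subset\cdots\subset\cG_m$. Both proofs use the fact that, for
$p\ge2$ and real $u$,
\begin{equation}\label{eq:second}
\frac{d^2}{du^2}\|x+uz\|^p\le p(p-1)\|x+uz\|^{p-2}\|z\|^2 .
\end{equation}
The first lemma is a conditional form of a known inequality \cite{rio,dm}.

\begin{lemma}\label{lem:rio}
If $\cG\subset\cG_0$ and $2\le p\le r<\infty$, then
$\|\sum_i\bd_i\|_{p,r|\cG}^2\le(p-1)\sum_i\|\bd_i\|_{L_r}^2$.
\end{lemma}

\begin{proof}
Let $\bx=\sum_{l<i}\bd_l$ and $\varphi(u)=\varepsilon+\E\|\bx+u\bd_i\|^p$ with
$\varepsilon>0$. The martingale property gives $\varphi'(0)=0$. By
\eqref{eq:second} and H\"older's inequality,
$(\varphi^{2/p})''\le\frac2p\varphi^{2/p-1}\varphi''\le2(p-1)\|\bd_i\|_{L_p}^2$.
Integrating twice, letting $\varepsilon\to0$, and summing over $i$ gives
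$\|\sum_i\bd_i\|_{L_p}^2\le(p-1)\sum_i\|\bd_i\|_{L_p}^2$. Under their regular
conditional law given $\cG$, the $\bd_i$ are almost surely still martingale
differences. Hence
\[
\E\Big[\big\|\textstyle\sum_i\bd_i\big\|^p\,\Big|\,\cG\Big]^{2/p}
\le(p-1)\sum_i\E[\|\bd_i\|^p\mid\cG]^{2/p}.
\]
Now take $L_{r/2}$ norms.
\end{proof}

The second lemma is a Bernstein inequality in the spirit of \cite{pinelis}, with
conditional moments that are bounded only in $L_q$. The Rosenthal--Burkholder
bound \cite[(4.2)]{pinelis} is not enough here, since its term
$q\|\max_i\|\bd_i\|\|_{L_q}$ can be of order $q^2\theta$.

\begin{lemma}\label{lem:bernstein}
Let $q\ge2$, and suppose that $\|\bd_i\|_{p,q|\cG_{i-1}}\le p\theta$ for all $i$
and all $p\in[2,q]$. Then
$\|\sum_{i=1}^m\bd_i\|_{L_q}\le17\,\theta\sqrt{q(q\lor m)}$.
\end{lemma}

\begin{proof}
By scaling, take $\theta=1$. We show by induction that
$\|\sum_{l\le i}\bd_l\|_{L_q}^2\le256q^2+32qi$. This suffices because
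$288\le17^2$. Write $\bx=\sum_{l<i}\bd_l$, $\bd=\bd_i$, and
$a^2=256q^2+32q(i-1)$. Then $a\ge16q$ and, by the induction hypothesis,
$\|\bx\|_{L_q}\le a$. Taylor's formula, \eqref{eq:second}, and the martingale
property give
\begin{equation}\label{eq:taylor}
\E\|\bx+\bd\|^q\le a^q+\frac{q^2}{2}\,
\E\big[(\|\bx\|+\|\bd\|)^{q-2}\|\bd\|^2\big].
\end{equation}
Write $q-2=h+\beta$ with $h\in\bbN$ and $\beta\in[0,1)$. Expand the $h$th power
and use $(\|\bx\|+\|\bd\|)^\beta\le\|\bx\|^\beta+\|\bd\|^\beta$. For each
$l=0,\ldots,h$, this produces two terms $\binom hl\E[\|\bx\|^{q-p}\|\bd\|^p]$,
one with $p=l+2$ and one with $p=l+2+\beta$. In both cases $p\in[2,q]$.
Conditioning on $\cG_{i-1}$ and applying H\"older's inequality gives
\[
\E[\|\bx\|^{q-p}\|\bd\|^p]\le a^{q-p}p^p
=a^{q-2}p^2(p/a)^{p-2}\le a^{q-2}\frac{(l+3)^{l+2}}{(16q)^l},
\]
where we used $p\le a$ and $l+2\le p\le l+3$. Since $\binom hl\le q^l/l!$, the
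expectation on the right of \eqref{eq:taylor} is at most $2a^{q-2}\sum_lc_l$,
with $c_l=(l+3)^{l+2}/(16^l\,l!)$. We have $c_0=9$, $c_1=4$, and
\[
\frac{c_{l+1}}{c_l}\le\frac{e(l+4)}{16(l+1)}\le\frac37\qquad(l\ge1).
\]
So $\sum_lc_l\le16$, and
$\E\|\bx+\bd\|^q\le a^q+16q^2a^{q-2}\le(a^2+32q)^{q/2}$.
\end{proof}

The third lemma takes the place of Gerencs\'er's inequality. It separates the
memory of a process at a chosen time scale $T$. Dyadic martingale decompositions
of this kind, and the weight $\tau^{-1/2}$, come from work on the
Maxwell--Woodroofe condition \cite{mw,pu,cuny}. We need a weighted and
conditional version without stationarity.

\begin{lemma}\label{lem:split}
Let $(\cH_t)_{t\in\bbZ}$ be increasing, $I\subset\bbZ$ a finite interval,
$2\le r<\infty$, and $f$ a profile. For $t\in I$, let $\bx_t$ be
$\cH_t$-measurable with $\|\E[\bx_t\mid\cH_{t-\tau}]\|_{L_r}\le f(\tau)$ for all
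$\tau\in\bbN$. Fix $T>0$ and an integer $u\le\min I-T$. Then
$\bx_t=\bx_t'+\bx_t''$, where both terms are $\cH_t$-measurable and, for all
$a\in\mathbb{C}^I$ and $p\in[2,r]$,
\begin{align}
\|\bx_t''\|_{L_r}&\le\Lambda_f(T)/\sqrt T,\label{eq:slow}\\
\Big\|\sum_{t\in I}a_t\bx_t'\Big\|_{p,r|\cH_u}
&\le10\sqrt{p-1}\,\Lambda_f(T)\|a\|,\label{eq:fast}\\
\Big\|\max_{i\in I}\Big\|\sum_{t\in I,\,t\le i}\bx_t'\Big\|\Big\|_{L_r}
&\le22\sqrt{r|I|}\,\Lambda_f(T).\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid\cH_{t\lor u}]$, and let $J$ be the least element of
$\bbN$ with $2^J>T$. Set $t_l=2^l(\floor{t/2^l}-1)+1$. Then $t_0=t$,
$t_{l+1}\le t_l$, and $t-t_l\ge2^l-1$. Define
\[
\bx_t''=\E_{t_J}\bx_t,\qquad
\bx_t'=\sum_{l=0}^{J-1}\bD_{l,t},\qquad
\bD_{l,t}=\E_{t_l}\bx_t-\E_{t_{l+1}}\bx_t .
\]
Since $t-(t_J\lor u)\ge\floor T$, the bound \eqref{eq:slow} follows from
\eqref{eq:mono}. Also $\bD_{l,t}=0$ if $t_l\le u$, and otherwise
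$\|\bD_{l,t}\|_{L_r}\le2f(2^l-1)$.

Fix $l$. Let $I_c=\{t\in I:\floor{t/2^{l+1}}=c\}$ and $u_c=2^{l+1}(c-1)+1$. For
$t\in I_c$, we have $t_{l+1}=u_c\le t_l\le u_{c+1}$. So the block sums
$\sum_{t\in I_c}a_t\bD_{l,t}$ are martingale differences in $c$, for a
filtration whose members all contain $\cH_u$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:blocks}
\sum_c\Big(\sum_{t\in I_c}|a_t|\,\|\bD_{l,t}\|_{L_r}\Big)^2
\le\beta_l^2\|a\|^2,\qquad \beta_l=2\sqrt2\cdot2^{l/2}f(2^l-1).
\end{equation}
Since $\Lambda_f(2^l)-\Lambda_f(2^{l-1})\ge(1-2^{-1/2})2^{l/2}f(2^l-1)$, and
$2^l\le T$ for $0\le l<J$,
\[
\sum_{l<J}\beta_l\le(4+4\sqrt2)\Lambda_f(T)\le10\Lambda_f(T).
\]
Applying Lemma~\ref{lem:rio} at each level and summing proves \eqref{eq:fast}.

For \eqref{eq:max}, take $a_t=1$. At level $l$, a partial sum consists of
complete blocks and at most one incomplete block. By Doob's inequality and
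Lemma~\ref{lem:rio}, the complete blocks contribute at most
$\frac r{r-1}\sqrt{r-1}\,\beta_l\sqrt{|I|}$. The incomplete block is bounded by
$(\sum_c(\sum_{t\in I_c}\|\bD_{l,t}\|)^2)^{1/2}$, whose $L_r$ norm is at most
$\beta_l\sqrt{|I|}$ by Minkowski's inequality and \eqref{eq:blocks}. Finally,
$r/\sqrt{r-1}+1\le2.2\sqrt r$.
\end{proof}

\subsection{Mixing Properties of Spectral Data Matrices}

\begin{lemma}\label{lem:segment}
Under the hypothesis of Theorem~\ref{thm:upper}, let $\bX=\hat\by_i$, and let
$u\le iK-M$ be an integer. For each $T\in(0,M]$ we can write $\bX=\bX'+\bX''$,
with $\cF_{iK+M-1}$-measurable terms, so that for all $p\in[1,q]$,
\begin{equation}\label{eq:segsplit}
\|\bX'\|_{2p,2q|\cF_u}\le10\sqrt{2p-1}\,\Lambda(T),\qquad
\|\bX''\|_{L_{2q}}\le\sqrt{M/T}\,\Lambda(T).
\end{equation}
Furthermore, for the same range of $p$,
\begin{align}
\|\bX\bX^\star\|_{p,q|\cF_u}&\le202\,p\,\Lambda(M)^2,\label{eq:segmoment}\\
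\big\|\E[\bX\bX^\star\mid\cF_u]-\E[\bX\bX^\star]\big\|_{L_q}
&\le46\sqrt M\,\Lambda(M)\,g(iK-u).\label{eq:segmix}
\end{align}
\end{lemma}

\begin{proof}
For $\tau\le t$, the variable $\E[\by[t]\mid\cF_{t-\tau}^+]$ is centered and
independent of $\cF_{t-\tau}$. Subtracting it from $\by[t]$ shows that
\begin{equation}\label{eq:proj}
\|\E[\by[t]\mid\cF_{t-\tau}]\|_{L_{2q}}\le\kappa_{2q}(\tau,\by)\le g(\tau).
\end{equation}
For $\tau>t$, the left side is zero. So Lemma~\ref{lem:split} applies to the
segment with $r=2q$. Since $\|w\|=1$ and $\sum_t|w_t|\le\sqrt M$, it gives
\eqref{eq:segsplit}. Taking $T=M$ yields
\[
\|\bX\|_{2p,2q|\cF_u}\le(10\sqrt{2p-1}+1)\Lambda(M)\le\sqrt{202p}\,\Lambda(M).
\]
Squaring proves \eqref{eq:segmoment}. The case $p=1$ also gives
$\|\bX\|_{L_2}\le11\Lambda(M)$.

The bound \eqref{eq:segmix} is trivial for $u<0$. For $u\ge0$, set
$\bX^+=\E[\bX\mid\cF_u^+]$, $\be=\bX-\bX^+$, and $\delta=\sqrt M g(iK-u)$. The
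triangle inequality and \eqref{eq:mono} give
$\|\be\|_{2,2q|\cF_u}\le\delta\le\Lambda(M)$. The matrix
$\bW=\bX\bX^\star-\bX^+(\bX^+)^\star$ satisfies
$\|\bW\|\le2\|\bX^+\|\|\be\|+\|\be\|^2$. Because $\bX^+$ is independent of
$\cF_u$,
\[
\E[\|\bW\|\mid\cF_u]\le2\|\bX^+\|_{L_2}\E[\|\be\|^2\mid\cF_u]^{1/2}
+\E[\|\be\|^2\mid\cF_u].
\]
The right side has $L_q$ norm at most
$22\Lambda(M)\delta+\delta^2\le23\Lambda(M)\delta$. By independence again, the
matrix in \eqref{eq:segmix} equals $\E[\bW\mid\cF_u]-\E[\bW]$, which proves the
bound.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Split the indices $0,\ldots,k-1$ into residue classes modulo $R=\ceil{2M/K}$.
Each class has at most $1+(k-1)/R\le\kb$ elements. Since $R\min\{K,M\}\le3M$,
the number of nonempty classes satisfies
\begin{equation}\label{eq:classes}
\min\{R,k\}\,\kb\le k+3(k-1)\le4k .
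\end{equation}
Fix a class with residue $\rho$ and size $m\le\kb$. For $0\le i<m$, set
$\bX_i=\hat\by_{\rho+iR}$ and $\bZ_i=\bX_i\bX_i^\star-\E[\bX_i\bX_i^\star]$.
Each matrix $i\bDelta_i$ is a sum of one partial sum from every class. By
\eqref{eq:classes}, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\Big\|\max_{i<m}\Big\|\sum_{l=0}^{i}\bZ_l\Big\|\Big\|_{L_q}\le12000\,\kb B_q .
\end{equation}
For $i\in\bbZ$, let $\cG_i=\cF_{(\rho+iR)K+M-1}$. Then $\bX_i$ is
$\cG_i$-measurable. For $\ell\ge1$, its segment starts
$\ell RK-M+1\ge\ell M$ steps after the time index of $\cG_{i-\ell}$. So
Lemma~\ref{lem:segment} applies with $\cF_u=\cG_{i-\ell}$.

\paragraph{The case $q\le\kb$.}
Write $\bZ_i=\bd_i+\bV_i$ with $\bV_i=\E[\bZ_i\mid\cG_{i-1}]$. For $p\in[2,q]$,
using \eqref{eq:segmoment} at orders $p$ and $1$ gives
\begin{equation}\label{eq:303}
\|\bd_i\|_{p,q|\cG_{i-1}}\le202(p+1)\Lambda(M)^2\le303\,p\,\Lambda(M)^2 .
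\end{equation}
By Lemma~\ref{lem:bernstein} and Doob's inequality, the $\bd_i$ contribute at
most $2\cdot17\cdot303\sqrt{q\kb}\,\Lambda(M)^2$ to \eqref{eq:goal}. Since
$M\le N/q$, this is at most $10302\,\kb B_q$.

By \eqref{eq:segmix}, the $\bV_i$ satisfy the hypothesis of
Lemma~\ref{lem:split} with $\cH_i=\cG_{i-1}$, $r=q$, and
\[
f(\tau)=46\sqrt M\,\Lambda(M)\,g((\tau+1)M).
\]
Since $g((\floor t+1)M)\le g(\floor{tM})$, a change of variables gives
$\Lambda_f(T)\le46\Lambda(M)\Lambda(TM)$. Take $T=\kb/q$, so that $TM=N/q$. By
\eqref{eq:max} and \eqref{eq:slow}, the $\bV_i$ contribute at most
\[
\big(22\sqrt{qm}+m/\sqrt T\big)\Lambda_f(T)
\le23\cdot46\sqrt{q\kb}\,\Lambda(M)\Lambda(N/q)=1058\,\kb B_q .
\]
Adding the two contributions proves \eqref{eq:goal}.

\paragraph{The case $q>\kb$.}
The maximum in \eqref{eq:goal} is at most $\bU+\E[\bU]$, where
$\bU=\sum_i\|\bX_i\|^2$. Split each $\bX_i$ as in \eqref{eq:segsplit}, with
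$T=N/q<M$ and $\cF_u=\cG_{i-1}$. Let $\bU'=\sum_i\|\bX_i'\|^2$ and
$\bU''=\sum_i\|\bX_i''\|^2$. Then
\[
\|\bU''\|_{L_q}\le m(M/T)\Lambda(T)^2\le q\Lambda(T)^2 .
\]
As in \eqref{eq:303}, the differences
$\|\bX_i'\|^2-\E[\|\bX_i'\|^2\mid\cG_{i-1}]$ satisfy the hypothesis of
Lemma~\ref{lem:bernstein} with $\theta=303\Lambda(T)^2$. Each conditional mean
has $L_q$ norm at most $100\Lambda(T)^2$. Since $m\le q$,
\[
\|\bU'\|_{L_q}\le(17\cdot303+100)\,q\Lambda(T)^2\le73^2q\Lambda(T)^2 .
\]
From $\sqrt{\bU}\le\sqrt{\bU'}+\sqrt{\bU''}$, we get
$2\|\bU\|_{L_q}\le2\cdot74^2q\Lambda(T)^2=10952\,\kb B_q$. This proves
\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $s=0$, so $w_t\ge0$ and $\sum_tw_t\ge\omega\sqrt M$. The symbol $\gtrsim$
hides positive constants that depend only on $\omega$. We construct at most
three admissible processes, and let $\mathcal E$ be the largest of their values
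of $\|\bDelta_k\|_{L_q}$. The goal is $\mathcal E\gtrsim B_q$.

We use the standard change-of-measure method. If $\tilde\bbP$ has density $\bL$
with respect to $\bbP$, then H\"older's inequality gives
\begin{equation}\label{eq:change}
\big|\tilde\E[\hat\bPhi_k]-\E[\hat\bPhi_k]\big|
\le\|\bDelta_k\|_{L_q}\|\bL\|_{L_{q/(q-1)}}
\le\|\bDelta_k\|_{L_q}\,(\E[\bL^2])^{1/q}.
\end{equation}
The last step is Jensen's inequality,
$\tilde\E[\bL^{1/(q-1)}]\le(\tilde\E[\bL])^{1/(q-1)}$.

\paragraph{Building blocks.}
Let $\bzeta_t$ and $\bxi_t$, $t\in\bbZ$, be independent standard Gaussian
variables. Let $\cF_t$ be generated by those with index at most $t$, and
$\cF_t^+$ by the rest. For a profile $f$ and an integer $P\ge1$, define
\[
\sigma_{\ell,t}(\bzeta)=\operatorname{sgn}(\bzeta_{t-\ell+1}+\cdots+\bzeta_t),
\qquad
\psi_t^{f,P}(\bzeta)=\sum_{\ell=1}^Pc_\ell\,\sigma_{\ell,t}(\bzeta),
\]
where $c_\ell=f(\ell-1)-f(\ell)$ for $\ell<P$, and $c_P=f(P-1)$. Then
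$c_\ell\ge0$ and $\sum_{\ell>\tau}c_\ell\le f(\tau)$. Summation by parts gives
$\sum_\ell c_\ell\sqrt\ell=\Lambda_f(P)$. We need three facts.
\begin{enumerate}
\item[(F1)] We have $|\psi_t^{f,P}|\le f(0)$. Dropping the terms with
$\ell>\tau$ changes $\psi_t^{f,P}$ by at most $f(\tau)$ and leaves an
$\cF^+_{t-\tau}$-measurable variable.
\item[(F2)] If the $P$ inputs of $\psi_t^{f,P}$ are all shifted by $P^{-1/2}$,
its mean is at least $\Lambda_f(P)/(2\sqrt P)$. Indeed, $\sigma_{\ell,t}$ then
has mean $\bbP(|\bzeta_0|\le\sqrt{\ell/P})\ge\frac12\sqrt{\ell/P}$.
\item[(F3)] By the Gaussian arcsine formula,
$\E[\sigma_{\ell,t}\sigma_{\ell',t'}]=\frac2\pi\arcsin\varrho
\in[\frac2\pi\varrho,\varrho]$, where $\varrho$ is the number of shared inputs
divided by $\sqrt{\ell\ell'}$. The autocovariances of $\sigma_{\ell,t}$ are thus
nonnegative, with sum at most $\ell$. Hence
$\|\sum_tw_t\sigma_{\ell,t}\|_{L_2}\le\sqrt\ell$ and
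$\|\sum_tw_t\psi_t^{f,P}\|_{L_2}\le\Lambda_f(P)$.
\end{enumerate}
Each process below is stationary, centered, bounded, and a function of the
inputs at the last $N$ times. It is therefore $L$-mixing, and $\hat\bPhi_k$
depends only on inputs with $|t|<N$. Only those inputs are shifted.

\paragraph{A slowly modulated process.}
Let $Q\in\{1,M\}$, $f(\tau)=g(\tau\lor(Q-1))$, and $P=\ceil{N/q}$. Set
\[
\by[t]=\tfrac14(\bx_t+\bz_t\bfeta_t),\qquad
\bx_t=\psi_t^{g,Q}(\bzeta),\quad
\bz_t=\sigma_{Q,t}(\bzeta),\quad
\bfeta_t=\psi_t^{f,P}(\bxi).
\]
If $\tau<Q$, then $|\bz_t\bfeta_t|\le g(Q-1)\le g(\tau)$. If $\tau\ge Q$, then
$\bz_t$ is $\cF_{t-\tau}^+$-measurable and $f(\tau)=g(\tau)$. In either case,
(F1) shows that $\by[t]$ is within $g(\tau)/2$ of an
$\cF^+_{t-\tau}$-measurable variable. By \eqref{eq:best},
$\gamma_\infty(\cdot,\by)\le g$.

Let $\bbP_\pm$ shift every $\bxi_t$ with $|t|<N$ by $\pm P^{-1/2}$. Both
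densities satisfy $\E[\bL^2]\le e^{2N/P}\le e^{2q}$. The law of $\bfeta$ under
$\bbP_-$ is the law of $-\bfeta$ under $\bbP_+$, and $\bfeta$ remains
independent of $(\bx,\bz)$. So only the cross term of $\hat\by_i^2$ has
different means under the two laws:
\[
\E_+[\hat\bPhi_k]-\E_-[\hat\bPhi_k]=\tfrac14\E_+[\bfeta_0]\,H_Q,\qquad
H_Q=\sum_{t,t'=0}^{M-1}w_tw_{t'}\E[\bx_t\bz_{t'}].
\]
By \eqref{eq:mono} and its equality case,
$\Lambda_f(\ceil T)/\sqrt{\ceil T}\ge\Lambda_f(T)/\sqrt{2T}$ for all $T>0$. Thus
(F2) and \eqref{eq:change} give
\begin{equation}\label{eq:modulated}
\mathcal E\gtrsim H_Q\sqrt{q/N}\,\Lambda_f(N/q).
\end{equation}
For $Q=1$, we have $f=g$ and $H_1=g(0)$. Since
$\Lambda(M)\lor\lambda_q\le\sqrt M g(0)$, it follows that
\begin{equation}\label{eq:low1}
\mathcal E\gtrsim g(0)\lambda_q/\sqrt M\ge B_q/M .
\end{equation}

Now take $Q=M$. For $\ell\le M$ and $0\le t\le t'<M$, the variables
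$\sigma_{\ell,t}$ and $\sigma_{M,t'}$ share
$\min\{\ell,M-(t'-t)\}\ge\ell(1-(t'-t)/M)$ inputs. The pairs with $t>t'$
contribute nonnegative terms. So (F3) gives
\[
H_M\ge\frac{\Lambda(M)}{\pi\sqrt M}
\sum_{t,t'=0}^{M-1}w_tw_{t'}\Big(1-\frac{|t-t'|}M\Big).
\]
The double sum is $1/M$ times the squared norm of the convolution of $w$ with a
string of $M$ ones. This convolution has fewer than $2M$ entries, and they sum
to $M\sum_tw_t$. By the Cauchy--Schwarz inequality, the double sum is at least
$\omega^2M/2$. Hence $H_M\gtrsim\sqrt M\Lambda(M)$. Since $f(\tau)=g(\tau)$ for
$\tau\ge M$, \eqref{eq:modulated} yields
\begin{equation}\label{eq:low2}
\mathcal E\gtrsim\sqrt{q/\kb}\;\Lambda(M)\big(\Lambda(N/q)-\Lambda(M)\big)
\qquad\text{if }q\le\kb .
\end{equation}

\paragraph{A short-memory process.}
Let $A_0=64/\omega^2$. If $M<A_0$, then \eqref{eq:low1} finishes the proof. So
assume $M\ge A_0$, and set
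\[
A=\min\{M,\,A_0\lor(q/\kb)\},\qquad P=\ceil{M/A},\qquad
\varepsilon=\min\Big\{1,\sqrt{q/\kb}\Big\}.
\]
Then $A\ge A_0$ and $M/A\le P\le2M/A\le M$. Take
$\by[t]=\frac12\psi_t^{g,P}(\bzeta)$. By (F1) and \eqref{eq:best},
$\gamma_\infty(\cdot,\by)\le g$.

To define $\tilde\bbP$, cut $\bbZ$ into blocks of length $4M$ with a uniformly
random offset. Select each block independently with probability $\varepsilon$.
In the selected blocks, shift every $\bzeta_t$ with $|t|<N$ by $P^{-1/2}$. At
most $\kb/2+2\le3\kb$ blocks are involved. Given the offset, the density is a
product over blocks, and each factor has second moment at most
$1+\varepsilon^2(e^{4M/P}-1)$. Averaging over the offset and using convexity
gives
\[
\E[\bL^2]\le\big(1+\varepsilon^2(e^{4A}-1)\big)^{3\kb}.
\]
If $q\le\kb$, then $A=A_0$ and this is at most $\exp(3e^{4A_0}q)$. If $q>\kb$,
it equals $e^{12A\kb}\le e^{12A_0q}$. In both cases, $(\E[\bL^2])^{1/q}$ is
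bounded in terms of $\omega$.

Each variable $\bX=2\hat\by_i$ depends on at most $2M$ consecutive inputs. With
probability at least $\varepsilon/2$, all of them are shifted. With probability
at least $1-2\varepsilon$, none is shifted. Since $\bX^2\ge0$, facts (F2) and
(F3) give
\[
\tilde\E[\bX^2]-\E[\bX^2]
\ge\frac\varepsilon2\cdot\frac{\omega^2M\Lambda(P)^2}{4P}
-2\varepsilon\Lambda(P)^2
\ge\varepsilon\Big(\frac{\omega^2A}{16}-2\Big)\Lambda(P)^2
\ge\frac{\varepsilon\omega^2}{32}A\,\Lambda(M/A)^2 .
\]
We have $M/A\le M$ and $M/A\le1\lor(N/q)$. So \eqref{eq:mono} and its equality
case give $A\Lambda(M/A)^2\ge(\Lambda(M)\lor\lambda_q)^2$. Averaging over $i$
and applying \eqref{eq:change}, we obtain
\begin{equation}\label{eq:low3}
\mathcal E\gtrsim\varepsilon\,(\Lambda(M)\lor\lambda_q)^2 .
\end{equation}
For $q\ge\kb$, the right side is $B_q$. For $q\le\kb$, the right sides of
\eqref{eq:low2} and \eqref{eq:low3} add up to $B_q$. \qed

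\subsection{Proof of Corollary~\ref{cor:Lmixing}}

Take $g(\tau)=\sup_{\tau'\ge\tau}\gamma_{2q}(\tau',\by)$. Since $\cF^+$ is
decreasing, \eqref{eq:best} gives $g(\tau)\le2\gamma_{2q}(\tau,\by)$. By
\eqref{eq:mono},
\[
\Lambda(\infty)^2=\int_0^\infty\frac{\Lambda(t)}{\sqrt t}\,g(\floor t)\,dt
\le g(0)\sum_{\tau\ge0}g(\tau)\le4M_{2q}(\by)\Gamma_{d,2q}(\by).
\]
Now apply Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

Markov's inequality and Theorem~\ref{thm:upper} give, for all $k\ge1$ and
$q\ge2$,
\[
\bbP\Big(\max_{i\le k}\frac ik\|\bDelta_i\|>\epsilon_k(q)\Big)\le e^{-q}.
\]
This proves the first claim. For the second, apply the same bound for each
$l\in\bbN$, with $k=2^l$ and order $p_l=2+\ln\nu^{-1}+2\ln(l+1)$. The failure
probabilities sum to at most $\nu e^{-2}\pi^2/6\le\nu$. If $2^{l-1}<k\le2^l$,
then $p_l\le q_k$. Outside the failure events, it follows that
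$\|\bDelta_k\|\le2\epsilon_{2^l}(p_l)\le2\epsilon_k(q_k)$. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}

Set $\bx=\frac1k\sum_{i<k}\hat\by_i$ and $\bz=(\sum_tw_t)(\hat\bmu-\mu)$. Then
\[
\hat\bPhi_k^{\rm c}-\hat\bPhi_k=\bz\bz^\star-\bx\bz^\star-\bz\bx^\star .
\]
Both $\bx$ and $\bz$ have the form $\sum_{t<N}a_t\by[t]$, where $a$ is an
average of $k$ vectors of norm at most one, each supported on its own segment.
The segments in a residue class modulo $R$ are disjoint, so \eqref{eq:classes}
gives $\|a\|\le\min\{R,k\}\sqrt{\kb}/k\le4/\sqrt{\kb}$. By \eqref{eq:proj}, we
may apply Lemma~\ref{lem:split} with $p=r=2q$ and $T=N/q$. This gives
\[
\|\bx\|_{L_{2q}}\lor\|\bz\|_{L_{2q}}
\le(10\sqrt{2q}+\sqrt q)\,\Lambda(N/q)\,\frac4{\sqrt{\kb}}\le61\lambda_q .
\]
Hence
$\|\hat\bPhi_k^{\rm c}-\hat\bPhi_k\|_{L_q}\le3\cdot61^2\lambda_q^2\le CB_q$, and
Theorem~\ref{thm:upper} completes the proof. \qed

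\section{Markov Chain Example}\label{sec:example}

Let $\by[t]$ be a centered function of a stationary finite-state Markov chain,
with $\|\by[t]\|\le G$. Suppose that every row of the transition matrix
dominates $\delta$ times a fixed probability vector, where $\delta>0$. The chain
simulated in \cite{zl24} has $G=7/12$ and $\delta=0.72$.

Generate the chain from independent inputs so that, at each step, it restarts
from the fixed vector with probability $\delta$. Let $\cF_t$ be generated by the
initial state and the inputs up to time $t$, and $\cF_t^+$ by the later inputs.
The difference $\by[t]-\E[\by[t]\mid\cF^+_{t-\tau}]$ has norm at most $2G$, and
it vanishes if there is a restart in $(t-\tau,t]$. That event is independent of
$\cF_{t-\tau}$. Therefore
\[
\kappa_r(\tau,\by)\le g(\tau):=2G(1-\delta)^{\tau/2}\quad\text{for all }r\ge2,
\qquad
\Lambda(\infty)^2\le g(0)\sum_\tau g(\tau)\le\frac{8G^2}{\delta}.
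\]
So Theorem~\ref{thm:prob} applies with $\alpha=0$ and $b=8G^2/\delta$.

For comparison, \cite{zl24} uses $\Gamma_{d,4q}(\by)\le16Gq/\delta$. Consider
the Bartlett estimator with $2\le\ln\nu^{-1}\le k$. The confidence radii from
\eqref{eq:prior} and from Theorem~\ref{thm:prob} then have the respective orders
\[
\frac{G^2}{\delta^{5/4}}\,\frac{(\ln\nu^{-1})^{5/2}}{\sqrt k}
\qquad\text{and}\qquad
\frac{G^2}{\delta}\sqrt{\frac{\ln\nu^{-1}}{k}} .
\]

\section{Conclusion and Future Work}\label{sec:conclusion}

For data with a given mixing profile, the worst-case $L_q$ deviation of the
Bartlett and Welch estimators has order $B_q$. The profile enters only through
the function $\Lambda$ at two time scales, the segment length $M$ and the scale
$N/q$.

Several questions remain. The constants $C$ and $c_\omega$ are far apart. The
lower bound is proved at frequency zero for windows that are nonnegative and
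spread out, and other windows may admit smaller bounds. Processes with more
structure, such as those in \cite{lamperski}, can concentrate better than the
worst process with the same profile. Finally, our results concern the deviation
from the mean. A bound on the total error also requires a bias estimate, such as
\cite[Proposition~2]{zl25}.

\end{document}
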